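\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=22mm]{geometry}
\newtheorem{Theo}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\tilde R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\im}{Im}

\title{Functional Multiple-Set Canonical Correlation Analysis by Factorization: A Short Proof of the Population Eigenvalue Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamamoto and Terada (2026) proved that, under a summability condition on cross-covariances, population functional multiple-set canonical correlation analysis (P-FMCCA) has well-defined weight functions and is solved by an eigenvalue problem. We give a short proof of their theorem, with its full conclusion and no additional hypothesis. The summability condition defines a bounded operator $B$ such that the correlation operator equals $W^{1/2}B$, where $W$ is the block-diagonal covariance operator. Each weight function is then a multiple of $B$ applied to an eigenfunction, and its optimality is Rayleigh's inequality. A separate dimension count extends the theorem to a strictly weaker condition. The same identities also give the canonical decomposition, as well as the whole-space equivalence of P-FMCCA and functional homogeneity analysis, which those authors left unproved.
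\end{abstract}

\noindent Keywords: Functional data analysis; Multiple-set canonical correlation analysis; Operator factorization; Canonical decomposition; Homogeneity analysis

\section{Introduction}

When several curves are recorded on each subject, a basic task is to find the linear features that the curves have in common. For vector data this is done by multiple-set canonical correlation analysis (Carroll, 1968; Kettenring, 1971), which Hwang et al.\ (2012) adapted to samples of curves. In finite dimensions the population problem is solved by whitening each set and applying Rayleigh's inequality; see, for instance, Nkiet (2017, Theorem 2.1). For functional data the whitening operator is typically unbounded, and an optimal weight function may fail to exist.

For two processes, He et al.\ (2003) obtained existence by restricting the domain of the inverse covariance operators and imposing summability conditions on the Karhunen--Lo\`eve (KL) scores. Eubank and Hsing (2008) instead changed the space in which solutions are sought, and King (2015) compares the two approaches. For several sets, G\'orecki et al.\ (2025) studied regularized estimators of the associated eigenvalue problem.

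The closest work is that of Yamamoto and Terada (2026), cited below as YT. Their main result, Theorem 1, extends the theory of He et al.\ to any number of processes. Its proof shows that a domain is invariant, extends an operator from that domain, and places the eigenfunctions in the domain by a weighted series estimate. It then transfers a variational bound from a subspace to the whole space. We know of no other proof of this theorem.

The purpose of this paper is to replace these steps by one factorization. Write $V$ for the covariance operator, $W$ for its block-diagonal part, $S=W^{1/2}$, and $\R$ for the correlation operator. The hypothesis of YT says that a certain matrix defines a Hilbert--Schmidt operator $B$. Multiplying its rows and columns by scalars gives
\[
\R=SB,\qquad V=S(I+\R)S .
\]
The first identity produces the weight functions, and the second shows that they are optimal. Every operator in these identities is bounded and defined everywhere.

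The tools are classical. The factorization of a cross-covariance operator through two square roots is due to Baker (1973), and was used for kernel canonical correlation analysis by Fukumizu et al.\ (2007). Treating a range condition as a factorization goes back to Douglas (1966); Mollenhauer et al.\ (2022) use this idea in infinite-dimensional regression. We do not need the theorems of these papers, or any result of YT.

The paper makes three contributions. First, and principally, we give the short proof of Theorem 1 of YT. Second, we weaken its hypothesis, using an argument from the theory of symmetrizable operators of Krein (1998) and Lax (1954). Third, we deduce the other two theorems of YT, and extend the one on homogeneity analysis from finite-rank truncations to the original process. The first contribution does not depend on the other two.

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:main} states the main theorem and its extension. Sections~\ref{sec:dec} and~\ref{sec:hom} treat the canonical decomposition and homogeneity analysis, and Section~\ref{sec:end} concludes. All proofs are in the Appendix; the main one is Section~\ref{pf:main}.

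\section{Population formulation}\label{sec:form}

\subsection{Notation and data structure}

Let $H=H_1\oplus\dots\oplus H_P$ be a direct sum of real separable Hilbert spaces, and let $\pi_p$ be the orthogonal projection onto $H_p$. Let $X=(X_1,\dots,X_P)$ be a centered random element of $H$ with $\E\|X\|^2<\infty$. This includes the setting of YT, where the $X_p$ are mean-square continuous processes on a compact interval and $H_p=L_2$.

For $\alpha\in H$ put $\eta(\alpha)=\ip{\alpha}{X}$, and define
\[
\ip{\alpha}{V\beta}=\E[\eta(\alpha)\eta(\beta)],\qquad
W=\sum_{p=1}^P\pi_pV\pi_p,\qquad V_\star=V-W,\qquad S=W^{1/2}.
\]
By Parseval's identity, $\tr W=\E\|X\|^2<\infty$. Let $(\zeta_{pi},\phi_{pi})$ be the positive eigenvalues and orthonormal eigenfunctions of the covariance operator of $X_p$, and let $\xi_{pi}=\ip{X_p}{\phi_{pi}}$ be the KL scores.

We use a single index $a=(p,i)$, and write $e_a$ for $\phi_{pi}$ regarded as an element of $H$. The $e_a$ form an orthonormal basis of $H_0=(\ker W)^\perp$, and $Se_a=\zeta_a^{1/2}e_a$. Thus $S$ is a bijection from $H_0$ onto
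\[
F_W=\im S=\Big\{z\in H_0:\ \sum_a\zeta_a^{-1}\ip{z}{e_a}^2<\infty\Big\},
\]
and $W^{-1/2}$ denotes the inverse of this bijection.

We say that a bounded operator $M$ \emph{has matrix} $(m_{ab})$ if $\ip{e_a}{Me_b}=m_{ab}$ and both $M$ and $M^*$ vanish on $\ker W$. Such an operator is determined by its matrix, and its range lies in $H_0$. The operators $SM$ and $MS$ have matrices $(\zeta_a^{1/2}m_{ab})$ and $(m_{ab}\zeta_b^{1/2})$.

If $h\in\ker W$, then $\sum_p\E[\eta(\pi_ph)^2]=\ip{h}{Wh}=0$, so $\eta(h)=0$ a.s.\ and $V_\star h=0$. Hence the self-adjoint operator $V_\star$ has the symmetric matrix
\[
c_{ab}=\begin{cases}\E[\xi_{pi}\xi_{qj}],&p\ne q,\\ 0,&p=q,\end{cases}
\qquad a=(p,i),\ b=(q,j).
\]

The main proof uses two textbook facts.
\begin{itemize}
\item[(F1)] A square-summable matrix defines a Hilbert--Schmidt, hence compact, operator. Its product with a bounded operator is Hilbert--Schmidt.
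\item[(F2)] (Rayleigh's inequality.) Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the $k$ largest positive eigenvalues of a compact self-adjoint operator $M$, counted with multiplicity, with orthonormal eigenvectors $u_1,\dots,u_k$. If $x\perp u_1,\dots,u_{k-1}$, then $\ip{x}{Mx}\le\lambda_k\|x\|^2$, with equality exactly when $Mx=\lambda_kx$.
\end{itemize}
Fact (F2) is immediate from the spectral theorem (Brezis, 2011, Theorem 6.11).

\subsection{The P-FMCCA problem}

Given the canonical variates $\eta_1,\dots,\eta_{k-1}$, the $k$th P-FMCCA problem is to maximize
\begin{equation}\label{eq:prob}
\ell(\alpha)=\E[\eta(\alpha)^2]\quad\text{over }\alpha\in H,\quad\text{subject to}\quad
\ip{\alpha}{W\alpha}=1,\quad \E[\eta(\alpha)\eta_l]=0\ \ (l<k).
\end{equation}
A maximizer $\alpha_k$ is a $k$th weight function. With $\rho_k=\ell(\alpha_k)$ and $\eta_k=\eta(\alpha_k)$, the triplet $(\rho_k,\eta_k,\alpha_k)$ is a $k$th canonical component.

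\section{Well-definedness and solutions}\label{sec:main}

In our notation, Conditions 1, 2 and 3 of YT read
\[
\text{(C1)}\ \ \sum_{a,b}\frac{c_{ab}^2}{\zeta_a\zeta_b}<\infty,\qquad
\text{(C2)}\ \ \sum_{a,b}\frac{c_{ab}^2}{\zeta_a^2\zeta_b}<\infty,\qquad
\text{(C3)}\ \ \sum_{a,b}\frac{c_{ab}^2}{\zeta_a^2}<\infty .
\]
Their \emph{correlation operator} $\R$ is the operator with matrix $(c_{ab}/\sqrt{\zeta_a\zeta_b})$. Its existence is included in the following statement, so that nothing is assumed from their preliminary results.

\begin{Theo}[YT, Theorem 1]\label{thm:main}
Assume (C2). Then $\R$ exists and is self-adjoint and Hilbert--Schmidt. The operator $W^{-1/2}V_\star W^{-1/2}$ is defined on all of $F_W$ and agrees there with $\R$.

Let $r\le\infty$ be the number of positive eigenvalues of $\R$, counted with multiplicity. For any finite $K\le r$, let $\lambda_1\ge\dots\ge\lambda_K$ be the $K$ largest of them, with any orthonormal eigenfunctions $u_1,\dots,u_K$. Then the following hold for all $k,l\le K$.
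\begin{itemize}
\item[(a)] $u_k\in F_W$.
\item[(b)] The functions $\alpha_k=W^{-1/2}u_k$ solve the successive problems \eqref{eq:prob}, and $\Var(\eta_k)=\rho_k=1+\lambda_k$.
\item[(c)] $\Corr(\eta_k,\eta_l)=\delta_{kl}$.
\end{itemize}
\end{Theo}

\begin{Rem}[Relation to the original proof]
Both proofs place the eigenfunctions in $F_W$ and finish with a Rayleigh bound. The difference is the order of construction. YT begin with the product $W^{-1/2}V_\star W^{-1/2}$. They estimate one series to define it (their Proposition 3), a second to extend it (Proposition 4), and a third to invert $S$ on its eigenfunctions. We begin with $B$ and multiply by $S$, so all three conclusions follow from one application of (F1). Their passage from $(\ker W)^\perp$ to $H$ in the maximization also disappears, because the identity $V=S(I+\R)S$ holds on all of $H$.
\end{Rem}

\begin{Rem}
By the equality case of (F2), every maximizer $\alpha$ of the $k$th problem satisfies $\R S\alpha=\lambda_kS\alpha$. Hence all solutions with $k\le r$ arise as in Theorem~\ref{thm:main}, up to adding elements of $\ker W$.
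\end{Rem}

Since $\zeta_b\le\|W\|$, (C2) implies (C3). YT use (C3) only for a regression step in homogeneity analysis. In fact it is enough for the main theorem.

\begin{Theo}\label{thm:weak}
Theorem~\ref{thm:main} remains true with (C3) in place of (C2).
\end{Theo}

Condition (C3) says that the regression operator $W^{-1}V_\star$ is Hilbert--Schmidt; Waghmare et al.\ (2023) compare conditions of this kind with (C1). Our proof is the Krein--Lax comparison of eigenspaces in two norms (see also Andruchow, 2021, Theorem 2.1), which is short enough here to be given in full. Example 3 of YT shows that (C1) alone does not suffice.

\begin{example}
Let $P=2$ and $X_p(t)=\sum_{i\ge1}2^{-i}Z_{pi}\sqrt2\sin(\pi it)$ on $[0,1]$. Take the pairs $(Z_{1i},Z_{2i})$ to be independent and centered Gaussian, with unit variances and correlation $2^{-i}$. Then $\zeta_{pi}=4^{-i}$ and $\E[\xi_{1i}\xi_{2j}]=8^{-i}\delta_{ij}$. The series in (C3) is $2\sum_i4^{-i}<\infty$, while that in (C2) is $2\sum_i1=\infty$. So (C3) is strictly weaker than (C2).
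\end{example}

\section{Canonical decomposition}\label{sec:dec}

From now on, $(\rho_k,\eta_k,\alpha_k)$ are the components above, indexed by $N=\{k\in\mathbb N:k\le r\}$. For $J\subset N$ put
\[
X_J=\sum_{k\in J}\eta_kW\alpha_k .
\]
As in YT, the canonical components of a part $Y$ of $X$ are defined using the operator $W$ of the original process. That is, one maximizes $\E[\ip{\alpha}{Y}^2]$ subject to $\ip{\alpha}{W\alpha}=1$ and $W$-orthogonality to the preceding weight functions of $Y$.

\begin{Theo}\label{thm:dec}
Assume (C3), and let $J\subset N$.
\begin{itemize}
\item[(a)] The series $X_J$ converges in mean square, and $X_J$ and $X-X_J$ are uncorrelated.
\item[(b)] Listed in increasing order of $k$, the triplets $(\rho_k,\eta_k,\alpha_k)$ with $k\in J$ are successive canonical components of $X_J$. Those with $k\in N\setminus J$ are successive canonical components of $X-X_J$.
\item[(c)] If, almost surely, $X\in F_W$ and $W^{-1/2}X$ lies in the closed span of $\{u_k:k\in N\}$, then $X=X_N$ a.s.
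\end{itemize}
\end{Theo}

The choices $J=\{1,\dots,K\}$ and $J=N$ give all five assertions of Theorem 2 of YT.

\section{Functional homogeneity analysis}\label{sec:hom}

Given the scores $f_1,\dots,f_{k-1}$, the $k$th problem of functional homogeneity analysis (FHOMALS) is to minimize
\[
L(\gamma,\beta)=\sum_{p=1}^P\E\big[(f-\eta(\pi_p\beta))^2\big],\qquad f=\eta(\gamma),
\]
over $\gamma,\beta\in H$, subject to $\E[f^2]=1$ and $\E[ff_l]=0$ for $l<k$. In finite dimensions this is equivalent to multiple-set canonical correlation analysis (Gifi, 1990). YT proved the equivalence for finite-rank truncations. For $X$ itself they identified a candidate solution and left its optimality open.

\begin{Theo}\label{thm:hom}
Assume (C3). For $k\in N$, the successive FHOMALS problems are solved by
\[
\gamma_k=\rho_k^{-1/2}\alpha_k,\qquad \beta_k=\rho_k^{1/2}\alpha_k=W^{-1}V\gamma_k,\qquad f_k=\rho_k^{-1/2}\eta_k,
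\]
and the $k$th minimum is $P-\rho_k$. Here $W^{-1}$ is the inverse of $W$ restricted to $H_0$. Conversely, if $(\gamma,\beta)$ is any minimizer of the $k$th problem, then $\rho_k^{-1/2}\beta$ solves \eqref{eq:prob} and $\eta(\gamma)=\rho_k^{-1}\eta(\beta)$ a.s.
\end{Theo}

A finite-rank process satisfies (C3) with respect to its own covariance operators, because the sum is finite. Applying Theorem~\ref{thm:hom} to the process $X_{\{1,\dots,K\}}$ therefore gives Theorem 3 of YT.

\section{Concluding Remarks}\label{sec:end}

The eigenvalue characterization of P-FMCCA rests on the identities $\R=SB$ and $V=S(I+\R)S$. Once the eigenfunctions are known to lie in the range of $S$, the second identity also accounts for the canonical decomposition and for homogeneity analysis. As in YT, our results concern the components with $\rho_k>1$, and we have not considered estimation. We do not claim that (C3) is necessary.

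\appendix
\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

By (C2) and (F1), there is a Hilbert--Schmidt operator $B$ with matrix $\big(c_{ab}/(\zeta_a\sqrt{\zeta_b})\big)$. The Hilbert--Schmidt operator $SB$ has the symmetric matrix $(c_{ab}/\sqrt{\zeta_a\zeta_b})$, so it is $\R$ and is self-adjoint. Likewise, $S\R S$ has matrix $(c_{ab})$. Thus
\begin{equation}\label{eq:fac}
\R=SB,\qquad V_\star=S\R S .
\end{equation}
For $z\in F_W$, the second identity gives $V_\star W^{-1/2}z=S\R z$. Since $\R z\in H_0$, this says that $W^{-1/2}V_\star W^{-1/2}z$ is defined and equals $\R z$.

\medskip\noindent
(a) We have $u_k=\lambda_k^{-1}\R u_k=S(\lambda_k^{-1}Bu_k)\in F_W$. Explicitly, $\alpha_k=\lambda_k^{-1}Bu_k$.

\medskip\noindent
(b), (c) Since $V=W+V_\star=S(I+\R)S$ and $S\alpha_l=u_l$, every $\alpha\in H$ satisfies
\begin{equation}\label{eq:cov}
\ell(\alpha)=\ip{S\alpha}{(I+\R)S\alpha},\qquad
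\E[\eta(\alpha)\eta_l]=(1+\lambda_l)\ip{S\alpha}{u_l}.
\end{equation}
Taking $\alpha=\alpha_k$ gives $\E[\eta_k\eta_l]=(1+\lambda_k)\delta_{kl}$, which proves (c) and the variance formula. By \eqref{eq:cov}, the constraints in \eqref{eq:prob} say exactly that $S\alpha$ is a unit vector orthogonal to $u_1,\dots,u_{k-1}$. For any such $\alpha$, (F2) gives $\ell(\alpha)\le1+\lambda_k$. The function $\alpha_k$ satisfies the constraints and attains this bound. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}

By (C3), there is a Hilbert--Schmidt operator $T$ with matrix $(c_{ab}/\zeta_a)$. The inequality $2/(\zeta_a\zeta_b)\le\zeta_a^{-2}+\zeta_b^{-2}$ and the symmetry of $(c_{ab})$ give (C1), so $\R$ exists and is self-adjoint and Hilbert--Schmidt. Comparing matrices and then taking adjoints, we obtain
\[
V_\star=S\R S,\qquad ST=\R S,\qquad S\R=T^*S .
\]
For real $\lambda\neq0$, the last two identities give maps
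\[
\ker(T-\lambda I)\ \xrightarrow{\ S\ }\ \ker(\R-\lambda I)\ \xrightarrow{\ S\ }\ \ker(T^*-\lambda I).
\]
Both maps are injective, because all three spaces lie in $H_0$. Since $T$ is compact, the two outer spaces have the same finite dimension by the Fredholm alternative (Brezis, 2011, Theorem 6.6). Hence the first map is onto, which proves (a). The remaining assertions in Section~\ref{pf:main} were derived from (a) and $V_\star=S\R S$ alone. \qed

\subsection{Proof of Theorem~\ref{thm:dec}}

(a) The terms $\eta_kW\alpha_k=\eta_kSu_k$ are orthogonal in mean square, and $\sum_k\rho_k\|Su_k\|^2\le(1+\|\R\|)\tr W$. So the series converges. Let $\Pi$ be the orthogonal projection onto the closed span of $\{u_k:k\in J\}$; it commutes with $\R$. Since $\ip{\alpha}{X_J}=\sum_{k\in J}\ip{S\alpha}{u_k}\eta_k$, equation \eqref{eq:cov} gives
\begin{equation}\label{eq:dec}
\E[\ip{\alpha}{X_J}\ip{\beta}{X}]
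=\sum_{k\in J}\rho_k\ip{S\alpha}{u_k}\ip{S\beta}{u_k}
=\E[\ip{\alpha}{X_J}\ip{\beta}{X_J}]
\end{equation}
for all $\alpha,\beta\in H$. Hence $X_J$ and $X-X_J$ are uncorrelated.

\medskip\noindent
(b) By \eqref{eq:cov} and \eqref{eq:dec}, the criterion is $\ip{y}{(I+\R)y}$, where $y=\Pi S\alpha$ for $X_J$ and $y=(I-\Pi)S\alpha$ for $X-X_J$. Consider the step with index $k$, where $k\in J$ in the first case and $k\in N\setminus J$ in the second. The constraints make $S\alpha$ a unit vector orthogonal to the earlier $u_l$ of the same index set, and the projection removes the $u_l$ of the other index set. Thus $\|y\|\le1$ and $y\perp u_1,\dots,u_{k-1}$, so the criterion is at most $\rho_k$ by (F2). The function $\alpha_k$ satisfies the constraints, and its variate is $\eta_k$, which has variance $\rho_k$.

\medskip\noindent
(c) Put $Z=W^{-1/2}X$. Then $\ip{Z}{u_k}=\ip{SZ}{\alpha_k}=\eta_k$, so $Z=\sum_{k\in N}\eta_ku_k$ a.s. Applying $S$ gives $X=\sum_{k\in N}\eta_kSu_k$ a.s. This almost sure sum agrees with the mean-square sum $X_N$. \qed

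\subsection{Proof of Theorem~\ref{thm:hom}}

Take $f_l=\rho_l^{-1/2}\eta_l$ for $l<k$, and let $(\gamma,\beta)$ satisfy the constraints. Put $\beta'=\beta-\sum_{l<k}\ip{S\beta}{u_l}\alpha_l$, so that $S\beta'$ is the projection of $S\beta$ onto $\{u_1,\dots,u_{k-1}\}^\perp$. The constraints, the Cauchy--Schwarz inequality, \eqref{eq:cov} and (F2) give
\begin{equation}\label{eq:chain}
\E[f\eta(\beta)]=\E[f\eta(\beta')]\le\ell(\beta')^{1/2}\le\rho_k^{1/2}\|S\beta'\|\le\rho_k^{1/2}\|S\beta\| .
\end{equation}
Therefore
\[
L(\gamma,\beta)=P-2\E[f\eta(\beta)]+\|S\beta\|^2\ \ge\ P-\rho_k+\big(\|S\beta\|-\rho_k^{1/2}\big)^2 .
\]
The pair $(\gamma_k,\beta_k)$ satisfies the constraints and has $\E[f_k\eta(\beta_k)]=\|S\beta_k\|^2=\rho_k$. It therefore attains the lower bound $P-\rho_k$. Moreover, $V\alpha_k=S(I+\R)u_k=\rho_kW\alpha_k$ and $\alpha_k\in H_0$, so $\beta_k=W^{-1}V\gamma_k$.

Conversely, a minimizer has $\|S\beta\|=\rho_k^{1/2}$ and equality throughout \eqref{eq:chain}. Equality in the last step gives $S\beta'=S\beta$, so $S\beta\perp u_1,\dots,u_{k-1}$ and $\eta(\beta')=\eta(\beta)$ a.s. Equality in the middle step then gives $\ell(\beta)=\rho_k^2$, so $\rho_k^{-1/2}\beta$ solves \eqref{eq:prob}. Equality in the Cauchy--Schwarz inequality gives $\eta(\beta)=\rho_kf$ a.s. \qed

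\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andruchow, E. (2021). Operators which preserve a positive definite inner product. arXiv:2110.10304.
\item Baker, C. R. (1973). Joint measures and cross-covariance operators. \emph{Transactions of the American Mathematical Society}, 186, 273--289.
\item Brezis, H. (2011). \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer.
\item Carroll, J. D. (1968). Generalization of canonical correlation analysis to three or more sets of variables. \emph{Proceedings of the 76th Annual Convention of the American Psychological Association}, 3, 227--228.
\item Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proceedings of the American Mathematical Society}, 17, 413--415.
\item Eubank, R. L. and Hsing, T. (2008). Canonical correlation for stochastic processes. \emph{Stochastic Processes and their Applications}, 118, 1634--1661.
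\item Fukumizu, K., Bach, F. R., and Gretton, A. (2007). Statistical consistency of kernel canonical correlation analysis. \emph{Journal of Machine Learning Research}, 8, 361--383.
\item Gifi, A. (1990). \emph{Nonlinear Multivariate Analysis}. Wiley.
\item G\'orecki, T., Krzy\'sko, M., Gnettner, F., and Kokoszka, P. (2025). Two approaches to multiple canonical correlation analysis for repeated measures data. arXiv:2510.04457.
\item He, G., M\"uller, H.-G., and Wang, J.-L. (2003). Functional canonical analysis for square integrable stochastic processes. \emph{Journal of Multivariate Analysis}, 85, 54--77.
\item Hwang, H., Jung, K., Takane, Y., and Woodward, T. S. (2012). Functional multiple-set canonical correlation analysis. \emph{Psychometrika}, 77, 48--64.
\item Kettenring, J. R. (1971). Canonical analysis of several sets of variables. \emph{Biometrika}, 58, 433--451.
\item King, D. B. (2015). Regularized functional canonical correlation analysis for stochastic processes. arXiv:1502.02291.
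\item Krein, M. G. (1998). Compact linear operators on functional spaces with two norms. \emph{Integral Equations and Operator Theory}, 30, 140--162. Translation of a 1947 paper.
\item Lax, P. D. (1954). Symmetrizable linear transformations. \emph{Communications on Pure and Applied Mathematics}, 7, 633--647.
\item Mollenhauer, M., M\"ucke, N., and Sullivan, T. J. (2022). Learning linear operators: Infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.
\item Nkiet, G. M. (2017). Asymptotic theory of multiple-set linear canonical analysis. arXiv:1704.06428.
\item Waghmare, K. G., Masak, T., and Panaretos, V. M. (2023). The functional graphical lasso. arXiv:2306.02347.
\item Yamamoto, M. and Terada, Y. (2026). Functional multiple-set canonical correlation analysis revisited: From finite-dimensional samples to infinite-dimensional populations. arXiv:2608.22170.
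\end{list}

\end{document}
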